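\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Large Deviations and a Condensation Transition for Extreme Angles on High-Dimensional Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ points be drawn independently and uniformly from the unit sphere of $\RR^p$. This paper determines how unlikely they are to form a spherical code, or an incoherent dictionary, much better than a typical sample. Assume $n\ge p^{1+\varepsilon}$ and $\ln n=o(\ln^2p)$, which covers $n=p^\alpha$ for every $\alpha>1$, and put $\rho_n=\sqrt{2\ln(n/p)/p}$. For fixed $\gamma>1$, Poisson approximation gives the correct logarithmic asymptotics for the probability that the coherence, or the cosine of the minimum angle, is at most $\gamma\rho_n$. For fixed $\gamma\in(0,1)$ it fails, and this probability is $\gamma^{(1+o(1))np/2}$. The joint rate for the minimum and the maximum angles is also obtained, and it shows that their asymptotic independence breaks down in the tails. When $p^{5/2}\le n\le p^C$, the transition at $\gamma=1$ is shown to be a condensation: conditionally on the rare event, almost all eigenvalues of the normalized sample covariance matrix are close to $\gamma$, and $o(p)$ directions carry the remaining fraction $1-\gamma$ of its trace.
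\end{abstract}

\section{Introduction}\label{intro}

Configurations of well separated unit vectors are basic objects in packing problems, coding theory and compressed sensing, and a random sample is the usual benchmark for them. Let $X_1,\ldots,X_n$ be independent with the uniform distribution $\sigma$ on $\mathbb S^{p-1}$. Write $\Theta_{\min}$ and $\Theta_{\max}$ for the smallest and the largest of the angles $\arccos(X_i^TX_j)$, $i<j$, and
\[
L_{n,p}=\max_{1\le i<j\le n}|X_i^TX_j|
\]
for the coherence. The distribution functions of these statistics have a geometric meaning. The number $\PP(\cos\Theta_{\min}\le t)$ is the normalized volume of the set of all $n$-point spherical codes with angle $\arccos t$. Likewise, $\PP(L_{n,p}\le t)$ is the normalized volume of the set of all dictionaries with coherence at most $t$.

The typical behavior is well understood. Limit laws for the largest sample correlation go back to Jiang~\cite{Jiang04}, and were extended to very high dimensions by Cai and Jiang~\cite{CJ11,CJ12} and Shao and Zhou~\cite{SZ14}. Cai et al.~\cite{CFJ13} found the limit laws of $\Theta_{\min}$ and $\Theta_{\max}$ in three growth regimes. Recently Qi and Yang~\cite{QY26} proved that the two angles are asymptotically independent, and that one normalization serves for all regimes. Thus the phase transitions reported in \cite{CJ12,CFJ13} come from the choice of normalizing constants. The proofs for the angles rest on the Poisson approximation
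\begin{equation}\label{poisson}
\PP(\cos\Theta_{\min}\le t)\approx\exp\Big\{-\binom n2q(t)\Big\},\qquad q(t)=\PP(X_1^TX_2>t),
\end{equation}
applied near the typical value of $t$, which is about $2\sqrt{\ln n/p}$ when $\ln n=o(p)$.

Good packings lie far outside this window. Cai et al.~\cite[Section 5.2]{CFJ13} suggested approaching the Tammes packing problem through the extreme angles of random samples, and this is a question about the far tail. Suen's inequality~\cite{Janson98} and the local lemma~\cite{AS16} extend \eqref{poisson}, on the logarithmic scale, as long as $nq(t)\to0$. That is the range of the Gilbert--Varshamov--Shannon existence bound~\cite{Shannon59}. At a fixed angle, Jenssen et al.~\cite{JJP18} and Campos et al.~\cite{CJMS23} proved that codes exist somewhat beyond it. There are also one-sided counting results, namely a lower bound on the entropy of sphere packings~\cite{JJP19} and upper bounds on the number of error correcting codes~\cite{DMZ23}. These works do not give the asymptotics of the left side of \eqref{poisson} when $nq(t)$ is large.

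We determine its logarithmic asymptotics, on both sides of a critical level, when $n\ge p^{1+\varepsilon}$ and $\ln n=o(\ln^2p)$. The critical level is
\begin{equation}\label{rho}
\rho_n=\sqrt{\frac{2\ln(n/p)}{p}},
\end{equation}
where $nq(t)$ is roughly $p$. At $t=\gamma\rho_n$ with $\gamma>1$ fixed, \eqref{poisson} is correct on the logarithmic scale. With $\gamma\in(0,1)$ fixed, the probability is $\gamma^{(1+o(1))np/2}$, which is far larger than \eqref{poisson} predicts. The cheapest way for a sample to be this well separated is to shrink by the factor $\sqrt\gamma$ in almost all directions. The lost length is stored in a subspace of negligible dimension, where an algebraic code can hold it without creating large inner products. For $p^{5/2}\le n\le p^C$ we prove that a typical conditioned sample does shrink in this way. This phase transition cannot be removed by any normalization.

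Several ideas in the proofs come from elsewhere. The reduction from $n$ points to two is an entropy argument in the spirit of Kozma and Samotij~\cite{KS23} and of the counting method of Kleitman and Winston~\cite{KW82}. The two-point problem asks how thin the tail of an inner product can be under a given entropy budget. A related anti-concentration inequality was proved by Chakrabarti and Regev~\cite{CR12}. We need the sharp constant, and obtain it by combining the transport inequality of \cite{Tal96,BGG18} with a random Gaussian shift. The code in our construction is the classical one given by Weil's bound on exponential sums.

Section~\ref{main} states the results and compares them with the limit laws in \cite{CFJ13,QY26}. Section~\ref{proofs} contains the lemmas and the proofs.

\section{Main Results}\label{main}

We let $p=p_n$ and assume throughout that, as $n\to\infty$,
\begin{equation}\label{growth}
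\liminf\frac{\ln n}{\ln p}>1,\qquad \ln\ln n=o(\ln p).
\end{equation}
For $s=s_n\in[0,1]$ and $t=t_n\in(0,1)$ define
\[
A(s,t)=\{\cos\Theta_{\min}\le t,\ \cos\Theta_{\max}\ge-s\}.
\]
Thus $A(1,t)=\{\cos\Theta_{\min}\le t\}$ and $A(t,t)=\{L_{n,p}\le t\}$.

The first theorem covers thresholds above the critical level.

\begin{theorem}\label{thm1}
Assume \eqref{growth}, $t=O(\rho_n)$, and $nq(t)\le p^{1-\varepsilon}$ for some $\varepsilon>0$. The last two conditions hold, in particular, if $t/\rho_n\to\gamma\in(1,\infty)$. Then
\[
\ln\PP(\cos\Theta_{\min}\le t)\sim-\binom n2q(t),\qquad
\ln\PP(L_{n,p}\le t)\sim-2\binom n2q(t).
\]
\end{theorem}

The second theorem, which is our principal result, covers thresholds below it.

\begin{theorem}\label{thm2}
Assume \eqref{growth}. Put $\tau=\min\{t,(s+t)/2\}$ and suppose that $\limsup\tau/\rho_n<1$.

\noindent(a). If $\sqrt p\,\tau\ge1$, then
\[
\ln\PP(A(s,t))\le\frac{np}2\Big\{\ln\frac{\tau}{\rho_n}+o(1)\Big\}.
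\]

\noindent(b). If $\sqrt p\,\tau\ln p/\ln n\to\infty$, then
\[
\ln\PP(A(s,t))\sim\frac{np}2\ln\frac\tau{\rho_n}.
\]
\end{theorem}

For thresholds proportional to $\rho_n$ we obtain one formula.

\begin{corollary}\label{cor1}
Assume \eqref{growth} and $\ln n=o(\ln^2p)$. For fixed $x\in(0,\infty)$ and $y\in[0,\infty]$,
\[
\lim_{n\to\infty}\frac1{np}\ln\PP\big(\cos\Theta_{\min}\le x\rho_n,\ \cos\Theta_{\max}\ge-y\rho_n\big)
=\frac12\ln\min\Big\{1,\,x,\,\frac{x+y}2\Big\}.
\]
In particular, for fixed $\gamma>0$, the limit is $\frac12\ln\min\{1,\gamma\}$ for each of the events $\{\cos\Theta_{\min}\le\gamma\rho_n\}$ and $\{L_{n,p}\le\gamma\rho_n\}$.
\end{corollary}

As an example, take $n\sim p^\alpha$ with $\alpha>1$ and $t=\sqrt{2x\ln p/p}$. The typical coherence corresponds to $x=2\alpha$. The two theorems give
\[
-\ln\PP(L_{n,p}\le t)\sim
\begin{cases}
n^2q(t)=p^{2\alpha-x+o(1)},& x>\alpha-1,\\[4pt]
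\dfrac{p^{\alpha+1}}4\ln\dfrac{\alpha-1}x,&0<x<\alpha-1.
\end{cases}
\]

The last theorem describes the sample when the rare event occurs. Let
\[
\Sigma_n=\frac pn\sum_{i=1}^nX_iX_i^T,\qquad\text{so that }\tr\Sigma_n=p.
\]
Without conditioning, all eigenvalues of $\Sigma_n$ are close to $1$.

\begin{theorem}\label{thm3}
Assume $p^{5/2}\le n\le p^C$ for a constant $C$, and fix $\gamma>0$. Conditionally on $\{L_{n,p}\le\gamma\rho_n\}$, or on $\{\cos\Theta_{\min}\le\gamma\rho_n\}$, the empirical distribution of the eigenvalues of $\Sigma_n$ converges weakly, in probability, to the point mass at $\min\{1,\gamma\}$.

Consequently, if $\gamma<1$ and $\varepsilon>0$, then the eigenvalues larger than $\gamma+\varepsilon$ number $o_p(p)$, and their sum is $(1-\gamma)p+o_p(p)$.
\end{theorem}

We close the section with three comments.

First, the asymptotic independence proved in \cite{QY26} does not survive at this scale. Take $y\in[0,1)$ in the setting of Corollary~\ref{cor1}. Each of the events $\{\cos\Theta_{\min}\le\rho_n\}$ and $\{\cos\Theta_{\max}\ge-y\rho_n\}$ has probability $e^{-o(np)}$. Their intersection has probability $((1+y)/2)^{(1+o(1))np/2}$.

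Second, the conditional law in Theorem~\ref{thm3} is the uniform distribution on codes, that is, the hard cap model of \cite{JJP18} with a fixed number of caps. This law is rotation invariant. The theorem says that for $\gamma<1$ its typical members are very far from isotropic. In the language of frames, most dictionaries with coherence at most $\gamma\rho_n$ are far from tight.

Third, some cases remain open. We do not resolve the critical window: when $t/\rho_n\to1$ and Theorem~\ref{thm1} does not apply, Corollary~\ref{cor1} gives only the order $e^{-o(np)}$. We prove Theorem~\ref{thm3} only in the stated range of $n$. The extra condition in Theorem~\ref{thm2}(b) serves only to provide a code with coherence $o(\tau)$ in dimension $\eta p$, for each fixed $\eta>0$. Some condition of this kind is needed, since $A(t,t)$ is eventually empty when $\limsup\sqrt p\,t<1$, by the Welch bound~\cite{Welch74}.

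\section{Proofs}\label{proofs}

We begin with notation. Put $\ell=\ln n$ and $\kappa_n=\sqrt p\,\rho_n$. The letters $c$ and $C$ denote positive constants. By \eqref{growth}, $\ell=p^{o(1)}$, $n/p\ge p^c$, and $\kappa_n^2$ is of order $\ell$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$, and \emph{small} if it is $O(\ell^{-C})$ for every $C$. We write $a_n\approx b_n$ when $a_n-b_n$ is small. Note that $p^{-c}$ is small. Set
\[
\Lambda=\exp\sqrt{\ln p\,\ln\ell}.
\]
Then $\Lambda=p^{o(1)}$ and $1/\Lambda$ is small. Let $\chi$ be the odd function with $\chi'(y)=\min\{1,(2-|y|/\Lambda)_+\}$. It satisfies $\chi(y)=y$ for $|y|\le\Lambda$ and $|\chi|\le2\Lambda$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bPhi=1-\Phi$. Relative entropy is denoted by $\KL$ and differential entropy by $\Ent$. For matrices, $\langle A,B\rangle=\tr(AB^T)$ and $\|A\|^2=\langle A,A\rangle$. The lemmas apply to arbitrary sequences satisfying their hypotheses, so their error terms are uniform.

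Let $g$ be standard normal in $\RR^d$, and let $v$ be a unit vector independent of $g$. Outside a negligible event, $|\|g\|-\sqrt d|\le\ell$ and $|v^Tg|\le\ell$. Representing a uniform point as $g/\|g\|$, we get
\begin{equation}\label{normal}
q(t)\sim\bPhi(\sqrt p\,t)\sim\bPhi(\sqrt p\,t+\delta)\qquad\text{if } t=O(\rho_n),\ \delta=O(1/\ell).
\end{equation}
Since $\bPhi(\gamma\kappa_n)\le(p/n)^{\gamma^2}$, this verifies the second sentence of Theorem~\ref{thm1}. All random variables below have second moments bounded by a power of $n$. Hence negligible events contribute negligible amounts to expectations.

The first lemma is an asymptotic one-sided version of \v Sid\'ak's inequality~\cite{Sidak67}. A sharp inequality of this type, proved with the same functions $r$ and $\mu$, is due to Mulgund~\cite{Mulgund26}. We give a short direct proof of the form we need.

\begin{lemma}\label{halfspace}
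Let $g$ be standard normal in $\RR^p$. As $\kappa\to\infty$, uniformly in $p$, $N$ and unit vectors $v_1,\ldots,v_N$,
\[
\PP\Big(\max_{j\le N}v_j^Tg\le\kappa\Big)\ge\exp\{-(1+o(1))N\bPhi(\kappa)\}.
\]
\end{lemma}

\begin{proof}
We may assume that the $v_j$ are distinct. For $y\ge\kappa$ let $K_y=\{x:v_j^Tx\le y\text{ for all }j\}$. Let $w_j>0$ be the Gaussian surface measure of the $j$th facet of $K_y$, divided by $\PP(g\in K_y)$. Differentiation and the divergence theorem give
\[
\frac{d}{dy}\ln\PP(g\in K_y)=\sum_jw_j,\qquad \bar g:=\EE(g\mid g\in K_y)=-\sum_jw_jv_j.
\]

Put $r(\alpha)=\varphi(\alpha)/\Phi(\alpha)$ and $\mu(\alpha)=\alpha+r(\alpha)$. Then $r$ decreases from $\infty$ to $0$, $(\ln r)'=-\mu$, $0<\mu'<1$, and $\mu'(\alpha)\to1$ as $\alpha\to\infty$. Define $\alpha_j$ by $r(\alpha_j)=w_j$.

By Pr\'ekopa's theorem~\cite{Prekopa73}, the conditional density of $v_j^Tg$ given $g\in K_y$ is $\varphi$ times a log-concave function on $(-\infty,y]$. Its value at $y$ is $w_j$. Compare it with the density $\varphi(x-y+\alpha_j)/\Phi(\alpha_j)$ on $(-\infty,y]$, which has mean $y-\mu(\alpha_j)$. The ratio of the first density to the second is log-concave and equals $1$ at $y$. So the set where the ratio is at least $1$ is an interval ending at $y$, and therefore $v_j^T\bar g\ge y-\mu(\alpha_j)$. It follows that
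\begin{equation}\label{virial}
\sum_jw_j\{y-\mu(\alpha_j)\}\le\sum_jw_jv_j^T\bar g=-\|\bar g\|^2\le0.
\end{equation}

Let $\mu(\alpha_*)=y$ and $w_*=r(\alpha_*)$, and let $\theta$ be the minimum of $\mu'$ on $[\alpha_*-1,\alpha_*]$. As $y\to\infty$ we have $w_*\sim\varphi(y)$ and $\theta\to1$. If $\alpha_j\ge\alpha_*$, then $w_*\ge w_j\{1+y(\alpha_j-\alpha_*)\}$, so
\[
yw_j\{\mu(\alpha_j)-y\}\le w_*-w_j.
\]
If $\alpha_j<\alpha_*$, then $w_*\ge w_je^{-y(\alpha_*-\alpha_j)}$, so
\[
w_j-w_*\le yw_j\min\{1,\alpha_*-\alpha_j\}\le\theta^{-1}yw_j\{y-\mu(\alpha_j)\}.
\]
By \eqref{virial}, $\theta\sum_j(w_j-w_*)_+\le\sum_j(w_*-w_j)_+$. The last sum is at most $Nw_*$, and hence $\sum_jw_j\le Nw_*/\theta$. Integrating over $y\in[\kappa,\infty)$ proves the lemma.
\end{proof}

When $s\in\{1,t\}$, we put $J=1$ if $s=1$ and $J=2$ if $s=t$.

\begin{lemma}\label{fluidlower}
Under the assumptions of Theorem~\ref{thm1}, for $s\in\{1,t\}$,
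\[
\ln\PP(A(s,t))\ge-(1+o(1))J\binom n2q(t).
\]
\end{lemma}

\begin{proof}
Given $X_1,\ldots,X_k$, the point $X_{k+1}=g/\|g\|$ has to satisfy $Jk$ constraints of the form $v^TX_{k+1}\le t$. They hold if $\|g\|\ge\sqrt p(1-\ell^{-2})$ and $v^Tg\le\sqrt p\,t(1-\ell^{-2})$ for each of these vectors $v$. By Lemma~\ref{halfspace} and \eqref{normal}, the conditional probability is at least
\[
\exp\{-(1+o(1))Jkq(t)\}-\exp(-cp/\ell^4).
\]
Since $nq(t)\le p^{1-\varepsilon}$, the ratio of the second term to the first is negligible, and so is $o(q(t))$. Multiply over $k=1,\ldots,n-1$.
\end{proof}

Next we reduce the upper bounds to a problem about two points. Call a probability measure $\pi$ on $\mathbb S^{p-1}\times\mathbb S^{p-1}$ \emph{admissible} for $(s,t)$ if
\begin{itemize}
\item its two marginals are the same measure $\nu$,
\item $-s\le x^Ty\le t$ holds $\pi$-almost surely, and
\item $\int x^Ty\,d\pi\ge-1/p$.
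\end{itemize}
Define
\[
h(\pi)=\frac1p\KL(\nu\|\sigma),\quad I(\pi)=\KL(\pi\|\nu\otimes\nu),\quad e(\pi)=(\nu\otimes\nu)\big(x^Ty\notin[-s,t]\big).
\]
Since $\pi$ is carried by a set of $\nu\otimes\nu$-measure $1-e(\pi)$,
\begin{equation}\label{Ie}
I(\pi)\ge-\ln(1-e(\pi))\ge e(\pi).
\end{equation}

Suppose $\PP(A(s,t))>0$, and let $(Y_1,\ldots,Y_n)$ have the law of the sample conditioned on $A(s,t)$. Let $\nu_k$ and $\pi_k$ be the conditional laws of $Y_{k+1}$ and of $(Y_{k+1},Y_{k+2})$ given $Y_1,\ldots,Y_k$. Put $H_k=\EE\KL(\nu_k\|\sigma)$.

\begin{lemma}\label{chain}
We have
\[
-\ln\PP(A(s,t))=\sum_{k=0}^{n-1}H_k,\qquad H_{k+1}-H_k=\EE I(\pi_k)\ge0.
\]
For $k\le n-p-1$, the measure $\pi_k$ is almost surely admissible.
\end{lemma}

\begin{proof}
The first identity is the chain rule for relative entropy. The chain rule also gives $\EE\KL(\pi_k\|\sigma\otimes\sigma)=H_k+H_{k+1}$. Given $Y_1,\ldots,Y_k$, the remaining points are exchangeable. So both marginals of $\pi_k$ equal $\nu_k$, and the same expectation equals $2H_k+\EE I(\pi_k)$. Finally, expanding $\|Y_{k+1}+\cdots+Y_n\|^2\ge0$ gives $\int x^Ty\,d\pi_k\ge-1/(n-k-1)$.
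\end{proof}

Let $X$ have law $\nu$, with $\KL(\nu\|\sigma)=hp<\infty$. Let $R$ be independent of $X$, with $R^2\sim\chi_p^2$, and put
\[
x=RX,\qquad M=\EE xx^T=p\,\EE XX^T.
\]
The relative entropy of $x$ with respect to the standard normal law is $hp$, and $\EE\|x\|^2=p$. Hence $\Ent(x)=\frac p2\ln(2\pi e)-hp$. Since $\Ent(x)\le\frac12\ln\det(2\pi eM)$, the eigenvalues $\lambda_i$ of $M$ satisfy
\begin{equation}\label{logdet}
\sum_i(\lambda_i-1-\ln\lambda_i)=-\sum_i\ln\lambda_i\le2hp.
\end{equation}
The following lemma is a conditional form of the transport inequality in \cite{Tal96,BGG18}.

\begin{lemma}\label{coupling}
Let $\mathcal F\subset\RR^p$ be a subspace of dimension $d=p-r\ge1$. Write $x=a+b$ with $b\in\mathcal F$ and $a\perp\mathcal F$. There is a coupling of $x$ with a standard normal vector $g$ in $\mathcal F$ such that $g$ is independent of $a$, and
\[
\EE\|b-g\|^2\le2hp,\qquad
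\EE b^Tg\ge d\exp\Big\{-\frac{hp+\frac r2\ln(p/r)}d\Big\}.
\]
Terms containing $r$ are omitted when $r=0$.
\end{lemma}

\begin{proof}
Take $g$ independent of $a$ and set $b=T(g)$. Here $T$ is the Knothe--Rosenblatt map from the normal law to the conditional law of $b$ given $a$. This map is triangular, and $T_i$ is increasing in $g_i$. Gaussian integration by parts gives $\EE T_ig_i\ge\EE\partial_iT_i$, and the change of variables formula gives
\[
\sum_i\EE\ln\partial_iT_i=\Ent(b\mid a)-\Ent(g)=:\delta.
\]
By Jensen's inequality, $\EE b^Tg\ge de^{\delta/d}$. The bound $\Ent(a)\le\frac r2\ln(2\pi e\,\EE\|a\|^2/r)$ yields
\[
-\delta\le hp+\frac r2\ln\frac{\EE\|a\|^2}r.
\]
The second assertion follows because $\EE\|a\|^2\le p$. For the first, use $de^{\delta/d}\ge d+\delta$ and $r\ln(\EE\|a\|^2/r)\le\EE\|a\|^2-r$. They give
\[
\EE\|b-g\|^2\le\EE\|b\|^2-d+2hp+\EE\|a\|^2-r=2hp.\qedhere
\]
\end{proof}

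Let $\omega=(x,g)$, and let $\omega'$ be an independent copy. A prime will always indicate evaluation at $\omega'$. For a function $z=z(\omega)\in\mathcal F$ with $\|z\|\le u$, define $\PP_z$ by
\[
\frac{d\PP_z}{d\PP}=\exp\Big\{z^Tg'-\frac12\|z\|^2\Big\}.
\]
Under $\PP_z$ the vector $g'$ is shifted by $z$, and the law of $(\omega,a')$ does not change. Put $\Psi(y)=e^y-1-y$.

\begin{lemma}\label{shift}
(i) Let $F(\omega)$ and $G(\omega)$ be square integrable, with values in the same Euclidean space. Then
\[
\big|\EE_z\langle F,G'\rangle-\langle\EE F,\EE G\rangle-\langle\EE Fz^T,\EE Gg^T\rangle\big|\le\Delta,
\]
where $\Delta^2=\EE\|G\|^2\,\EE\big[\langle F,F'\rangle\Psi(z^Tz')\big]$. If moreover $\langle F,G'\rangle\ge0$, then
\[
\EE_z\langle F,G'\rangle\le2\langle\EE F,\EE G\rangle+2\Delta.
\]

\noindent(ii) Suppose $u=O(\sqrt\ell)$. Events that are negligible under $\PP$ are negligible under $\PP_z$. If $\PP_z(B)\ge n^{-o(1)}$, then $\PP(B)\ge e^{-u^2/2}n^{-o(1)}$.
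\end{lemma}

\begin{proof}
Write the density as $1+z^Tg'+Q(z,g')$. For fixed vectors $z_1$ and $z_2$ we have $\EE Q(z_1,g')Q(z_2,g')=\Psi(z_1^Tz_2)$. The quantity inside the absolute value in (i) equals $\EE\langle U(g'),G'\rangle$, where $U(y)=\EE[F\,Q(z,y)]$. Since $\EE\|U(g')\|^2=\EE[\langle F,F'\rangle\Psi(z^Tz')]$, the Cauchy--Schwarz inequality gives the first bound. For the second, add the expansions for $z$ and $-z$, and use $\EE_{-z}\langle F,G'\rangle\ge0$.

The density has second moment at most $e^{u^2}=n^{O(1)}$, which gives the first claim in (ii). Under $\PP_z$ and given $\omega$, its logarithm is normal with mean $\|z\|^2/2$ and variance $\|z\|^2$. Hence, for $y\ge0$,
\[
\PP(B)\ge e^{-u^2/2-uy}\{\PP_z(B)-\bPhi(y)\}.
\]
Take $y=\sqrt{-2\ln\PP_z(B)}$, which is $o(\sqrt\ell)$ and satisfies $\bPhi(y)\le\PP_z(B)/2$.
\end{proof}

Define
\[
Z_0=\sqrt p\,X^TX',\qquad Z=\frac{x^Tx'}{\sqrt p}=W+V,\qquad W=\frac{a^Ta'}{\sqrt p},\qquad V=\frac{b^Tb'}{\sqrt p},
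\]
and $D=\EE bg^T$. Outside a negligible event,
\begin{equation}\label{ZZ}
Z=Z_0\{1+O(\ell/\sqrt p)\},\qquad\text{and hence}\qquad\chi(Z)\approx\chi(Z_0).
\end{equation}

In the next three lemmas, $\nu$ is the marginal of an admissible measure $\pi$, and $\mathcal F$ is the span of the eigenvectors of $M$ with eigenvalues at most $\ell$. Thus $r\le p/\ell$. For real $u=O(\sqrt\ell)$ we write $\PP_u$ and $\EE_u$ for $\PP_z$ and $\EE_z$ with
\[
z=\frac u{\sqrt p}\,g\,\one\{\|g\|\le\sqrt p+\ell\}.
\]
Note that $\|z\|\le|u|+o(1)$ and $\PP_0=\PP$.

\begin{lemma}\label{moments}
Suppose $t=O(\rho_n)$, $h(\pi)<\infty$, $I(\pi)\le p^{-c}$ and $u=O(\sqrt\ell)$. Then

\noindent(i) for $v,w\in\{b,g,b-g\}$, we have $\EE_u(v^Tw')^2\le\ell^{O(1)}\{1+(\EE\|v\|^2\EE\|w\|^2)^{1/2}\}$;

\noindent(ii) $\EE_uV\approx\EE V+u\|D\|^2/p$;

\noindent(iii) $\EE_u\chi(Z)\approx\EE\chi(W)+\EE_uV$, and the negative part of $\EE\chi(Z)$ is small.
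\end{lemma}

\begin{proof}
Outside a negligible event we have $\Psi(z^Tz')\le\ell^{O(1)}/p$ and $\|w\|\le4\sqrt p$.

(i) The matrix $M_v=\EE vv^T$ has operator norm at most $4\ell$, so $\|M_v\|^2\le4\ell\,\EE\|v\|^2$. The same holds for $w$. Apply Lemma~\ref{shift}(i) with $F=vv^T$ and $G=ww^T$. We have $\langle\EE F,\EE G\rangle\le\|M_v\|\|M_w\|$ and, up to a negligible term,
\[
\Delta^2\le16p\,\EE\|w\|^2\cdot\ell^{O(1)}p^{-1}\|M_v\|^2.
\]
This proves (i). In particular $\EE_uV^2\le\ell^{O(1)}$.

(ii) Take $F=G=b$. Then $\EE bz^T=uD/\sqrt p$ up to a negligible error. Also $\Delta^2\le\ell^{O(1)}\sqrt p$, because $\EE|b^Tb'|\le\ell^{O(1)}\sqrt p$. Divide the expansion by $\sqrt p$.

(iii) Under $\pi$, the scaled inner product is at most $\sqrt p\,t\le\Lambda$ and has mean at least $-p^{-1/2}$. So its mean absolute value is $O(\sqrt\ell)$. Since $\chi(y)\ge y$ for $y\le\Lambda$, its image under $\chi$ also has mean at least $-p^{-1/2}$. By Pinsker's inequality, $\pi$ and $\nu\otimes\nu$ differ by at most $p^{-c/2}$ in total variation. Together with \eqref{ZZ}, this shows that the negative part of $\EE\chi(Z)$ is small and that $\PP(|Z|>\Lambda/2)$ is small.

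By (i), $\PP(|V|>\Lambda/2)$ is small. Therefore $\PP_u(|W|>\Lambda)=\PP(|W|>\Lambda)$ is small. Taylor's formula gives
\[
|\chi(W+V)-\chi(W)-V|\le\frac{V^2}\Lambda+|V|\,\one\{|W|>\Lambda\}.
\]
The right side has small $\PP_u$-expectation by (i). Finally, $\EE_u\chi(W)=\EE\chi(W)$.
\end{proof}

We can now prove the two-point inequalities. The first says that a subcritical amount of entropy cannot reduce the chance of a collision to first order.

\begin{lemma}\label{twofluid}
Make the assumptions of Theorem~\ref{thm1}, let $s\in\{1,t\}$, and fix $c\in(0,1/2)$. If $\pi$ is admissible and $h(\pi)\le p^{-c}$, then $I(\pi)\ge(1-o(1))Jq(t)$.
\end{lemma}

\begin{proof}
We may assume $I(\pi)\le2q(t)\le2p/n$, so Lemma~\ref{moments} applies. By \eqref{logdet}, $r\le7p^{1-c}$. Let $S=g^Tg'/\|g\|$. Under $\PP$, this variable is standard normal and independent of $W$. We have
\[
V-S=\frac{b^T(b'-g')+(b-g)^Tg'}{\sqrt p}+S\Big(\frac{\|g\|}{\sqrt p}-1\Big).
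\]
Since $\EE\|b-g\|^2\le2p^{1-c}$, Lemma~\ref{moments}(i) gives, for $u=O(\sqrt\ell)$ and large $n$,
\begin{equation}\label{VS}
\EE_u(V-S)^2\le p^{-c/3}.
\end{equation}
The case $u=0$ shows that $\EE V$ is small. By Lemma~\ref{moments}(iii), the negative part of $\EE\chi(W)$ is small.

Put $y=\sqrt p\,t+2/\ell$, so that $\bPhi(y)\sim q(t)$. Define $u\in(0,y)$ by $\bPhi(u)=\Lambda^2\bPhi(y)$, which tends to $0$. By independence,
\[
\PP(S>u,\ S+W>y)=\EE f(W),\qquad f(w)=\min\{\Lambda^2\bPhi(y),\bPhi(y-w)\}.
\]
We claim that for large $n$,
\begin{equation}\label{tangent}
f(w)\ge\bPhi(y)+\varphi(y)\chi(w)\qquad\text{for all }w\in\RR.
\end{equation}
Indeed, $y\bPhi(y)\le\varphi(y)\le(y+1)\bPhi(y)$. So the right side of \eqref{tangent} is always at most $\Lambda^2\bPhi(y)$, and it is negative for $w<-\Lambda$. For $-\Lambda\le w\le y$, it is the tangent at $0$ of $w\mapsto\bPhi(y-w)$, which is convex on that interval. For $w>y$ we have $\bPhi(y-w)\ge1/2$. This proves \eqref{tangent}, and hence $\EE f(W)\ge(1-o(1))q(t)$.

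Outside a negligible event, $\|z\|=u+o(1)$. So on $\{S>u\}$ the density $d\PP_u/d\PP=\exp\{\|z\|S-\|z\|^2/2\}$ is at least $\frac12e^{u^2/2}$. By \eqref{VS}, up to a negligible term,
\[
\PP(S>u,\ |V-S|>1/\ell)\le2e^{-u^2/2}\ell^2p^{-c/3}\le\ell^{O(1)}\Lambda^2p^{-c/3}\,\bPhi(y)=o(q(t)).
\]
If $S+W>y$ and $|V-S|\le1/\ell$, then $Z>\sqrt p\,t+1/\ell$. Using \eqref{ZZ}, we conclude that
\[
\PP(Z_0>\sqrt p\,t)\ge\EE f(W)-o(q(t)).
\]
With \eqref{Ie}, this settles the case $s=1$. The same argument with $\PP_{-u}$ gives
\[
\PP(Z_0<-\sqrt p\,t)\ge\EE f(-W)-o(q(t)).
\]
Since $\chi$ is odd, \eqref{tangent} gives $f(w)+f(-w)\ge2\bPhi(y)$. This settles the case $s=t$.
\end{proof}

The second inequality says that entropy $hp$ can shrink the relevant inner products by at most the factor $e^{-2h}$.

\begin{lemma}\label{twocond}
Make the assumptions of Theorem~\ref{thm2}(a), and fix $\eta\in(0,1/4)$. For large $n$, every admissible $\pi$ with
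\[
e^{-2h(\pi)}\ge\frac{\tau}{(1-2\eta)\rho_n}
\]
satisfies $I(\pi)\ge(p/n)^{1-\eta}$.
\end{lemma}

\begin{proof}
Suppose $I(\pi)<(p/n)^{1-\eta}$. Since $t\le2\tau=O(\rho_n)$, Lemma~\ref{moments} applies. The assumption $\sqrt p\,\tau\ge1$ implies $h=h(\pi)=O(\ln\ell)$. As $r\le p/\ell$, Lemma~\ref{coupling} gives $\tr D\ge(1-o(1))pe^{-h}$. Take $u=(1-\eta)\kappa_n$. For large $n$,
\[
\Gamma:=\frac{u\|D\|^2}p\ge u\Big(\frac{\tr D}p\Big)^2\ge(1+\eta)\sqrt p\,\tau\ge\sqrt p\,\tau+\eta.
\]
Put $m=\EE\chi(Z)$. By Lemma~\ref{moments} and \eqref{ZZ},
\[
\EE_{\pm u}\chi(Z_0)\approx m\pm\Gamma,
\]
and the negative part of $m$ is small.

If $\tau=t$, then $m+\Gamma\ge\sqrt p\,t+\eta-o(1)$. If $\tau=(s+t)/2$, then either $m+\Gamma\ge\sqrt p\,t+\eta$ or $m-\Gamma\le-\sqrt p\,s-\eta$. Recall that $|\chi|\le2\Lambda$. In every case, one of $\PP_u$ and $\PP_{-u}$ gives probability at least $\eta/(4\Lambda)=n^{-o(1)}$ to the event $\{X^TX'\notin[-s,t]\}$. By \eqref{Ie} and Lemma~\ref{shift}(ii),
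\[
I(\pi)\ge e(\pi)\ge(p/n)^{(1-\eta)^2}n^{-o(1)}>(p/n)^{1-\eta},
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Lemma~\ref{fluidlower} gives the lower bounds on the probabilities. For the upper bounds, choose $c\in(0,1/2)$ with $nq(t)\le p^{1-2c}$. Let $k\le n-p-1$ and suppose $H_k\le2nq(t)$. By Markov's inequality, $h(\pi_k)\le p^{-c}$ with probability at least $1-2p^{-c}$. Lemmas~\ref{chain} and \ref{twofluid} then give
\[
H_{k+1}-H_k\ge(1-o(1))Jq(t),
\]
uniformly in $k$. Since $H_k$ is nondecreasing and $Jk\le2n$, it follows that $H_k\ge(1-o(1))Jkq(t)$ for all $k\le n-p$. Sum over $k$ and use $p=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Write $\gamma_n=\tau/\rho_n$.

\smallskip
\noindent\emph{Part (a).} We may assume $\PP(A(s,t))>0$. Fix $\eta\in(0,1/4)$ so small that
\[
h_0:=\frac12\ln\frac{1-2\eta}{\gamma_n}\ge2\eta
\]
for large $n$. Note that $h_0=O(\ln\ell)$. Let $k_0=\lceil n/\ell\rceil$, and suppose $H_{k_0}\le(h_0-\eta)p$. Then for each $k<k_0$, Markov's inequality gives $\PP(h(\pi_k)\le h_0)\ge\eta/h_0$. By Lemmas~\ref{chain} and \ref{twocond},
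\[
H_{k_0}\ge k_0\,\frac\eta{h_0}\Big(\frac pn\Big)^{1-\eta}\ge\frac{\eta p}{\ell h_0}\Big(\frac np\Big)^\eta>h_0p
\]
for large $n$, a contradiction. Therefore
\[
-\ln\PP(A(s,t))\ge(n-k_0)H_{k_0}\ge np\{h_0-\eta-o(1)\}.
\]
Let $\eta\to0$.

\smallskip
\noindent\emph{Part (b), the case $s=t=\tau$.} The hypothesis implies $\sqrt p\,\tau\to\infty$. So part (a) applies, and only a lower bound is needed. Fix $\eta\in(0,1/10)$. Choose a prime $P\in[\eta p/4,\eta p/2]$, and put $m=2P$ and $k=\lceil\ln n/\ln P\rceil$. Then $k<P$ for large $n$. To each polynomial $f$ over $\mathbb F_P$ of degree at most $k$ with $f(0)=0$, associate the unit vector
\[
P^{-1/2}\big(e^{2\pi if(j)/P}\big)_{j\in\mathbb F_P}\in\mathbb C^P=\RR^m.
\]
There are $P^k\ge n$ such polynomials. Weil's bound \cite[Theorem 5.38]{LN97} states that $|\sum_je^{2\pi if(j)/P}|\le(\deg f-1)\sqrt P$ whenever $1\le\deg f<P$. We thus obtain unit vectors $y_1,\ldots,y_n\in\RR^m$ with
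\[
\max_{i<j}|y_i^Ty_j|\le\frac{k-1}{\sqrt P}=o(\tau).
\]

Decompose $X_i=(\sqrt{1-B_i}\,U_i,\sqrt{B_i}\,V_i)$. Here $U_i$ and $V_i$ are uniform on $\mathbb S^{m-1}$ and $\mathbb S^{p-m-1}$, the variable $B_i$ has the $\mathrm{Beta}(\frac{p-m}2,\frac m2)$ distribution, and all of these are independent. Consider the independent events
\begin{align*}
E_1&=\Big\{\max_iB_i\le(1-3\eta)\gamma_n\Big\},\\
E_2&=\Big\{\max_{i<j}|V_i^TV_j|\le(1+\eta)\rho_n\Big\},\\
E_3&=\Big\{\max_{i<j}|U_i^TU_j|\le2\eta\tau\Big\}.
\end{align*}
On their intersection, $L_{n,p}\le2\eta\tau+(1-3\eta)(1+\eta)\tau\le\tau$.

Since $m\ge2$, the variable $B_i$ is stochastically smaller than a $\mathrm{Beta}(p/2,1)$ variable. Hence $\PP(E_1)\ge\{(1-3\eta)\gamma_n\}^{np/2}$.

The critical level \eqref{rho} in dimension $p-m$ is at most $(1+o(1))\rho_n/\sqrt{1-\eta}$, and $(1+\eta)\sqrt{1-\eta}>1$. So Lemma~\ref{fluidlower} gives $\PP(E_2)=e^{-o(np)}$.

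For $E_3$, put $\theta=\frac16\eta\tau\sqrt{m/\ell}$. Then $c\eta^{3/2}\gamma_n\le\theta\le1$, with $c$ independent of $\eta$. The sphere $\mathbb S^{m-1}$ has a $\theta$-net of size at most $(3/\theta)^m$. Thus the event that $\|U_i-y_i\|\le\theta$ for all $i$ has probability at least $(\theta/3)^{mn}$. Conditionally on this event, the $U_i$ remain independent, and $U_i=\alpha_iy_i+\beta_i\xi_i$. Here $|\alpha_i|\le1$, $0\le\beta_i\le\theta$, and $\xi_i$ is uniform on the unit sphere of $y_i^\perp$. Hence
\[
|U_i^TU_j|\le|y_i^Ty_j|+\theta|y_i^T\xi_j|+\theta|\xi_i^TU_j|.
\]
For a unit vector $v$ independent of $\xi_i$, we have $\PP(|\xi_i^Tv|>w)\le2e^{-(m-1)w^2/2}$. Take $w=3\sqrt{\ell/m}$ and use a union bound. With conditional probability tending to one, all $|U_i^TU_j|$ are at most $o(\tau)+\eta\tau$. Therefore $\PP(E_3)\ge\frac12(\theta/3)^{mn}$.

Multiplying the three bounds gives
\[
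-\ln\PP(L_{n,p}\le\tau)\le\frac{np}2\Big\{(1+2\eta)\ln\frac1{\gamma_n}+C\eta\ln\frac1\eta+o(1)\Big\},
\]
with $C$ independent of $\eta$. Since $\ln(1/\gamma_n)$ is bounded away from zero, letting $\eta\to0$ proves this case.

\smallskip
\noindent\emph{Part (b), the general case.} If $s\ge t$, then $\tau=t$ and $A(s,t)\supset A(t,t)$. If $s<t$, put $v=(t-s)/2\le\tau$, so that $[-s,t]=[v-\tau,v+\tau]$. Write $X_i=(T_i,\sqrt{1-T_i^2}\,\widetilde X_i)$, with $\widetilde X_i$ uniform on $\mathbb S^{p-2}$ and independent of $T_i$.

The density of $T_i$ is proportional to $(1-x^2)^{(p-3)/2}$, and $v\to0$. So the event that $T_i\in[\sqrt v,\sqrt v+1/p]$ for all $i$ has probability $e^{-o(np)}$. On this event $T_iT_j\in[v,v+3/p]$. If in addition the $\widetilde X_i$ have coherence at most $(1-\eta)\tau$, then $A(s,t)$ occurs for large $n$. Apply the previous case in dimension $p-1$, and let $\eta\to0$.
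\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Suppose first that $\min\{x,(x+y)/2\}<1$. Then $\sqrt p\,\tau$ is of order $\sqrt{\ln n}$, so Theorem~\ref{thm2}(b) applies. Otherwise, multiply $x$ and $y$ by a common factor so that this minimum becomes $1-\eta$. This makes the event smaller. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $t=\gamma\rho_n$ and $s\in\{1,t\}$. Put $h_*=-\frac12\ln\min\{1,\gamma\}$.

\smallskip
\noindent\emph{Step 1: reduction to one measure.} Let $k_0=\lceil n/\ell\rceil$. Corollary~\ref{cor1} and Lemma~\ref{chain} give $H_{2k_0}\le p(h_*+o(1))$. So some $k\in[k_0,2k_0)$ has $\EE I(\pi_k)=O(p\ell/n)$. Fix this $k$. With probability tending to one,
\begin{equation}\label{good1}
e(\pi_k)\le I(\pi_k)\le p\ell^2/n.
\end{equation}
On this event $h(\pi_k)\ge h_*-o(1)$. This follows from Lemma~\ref{twocond} if $\gamma<1$, and is trivial otherwise. Since $\EE h(\pi_k)\le h_*+o(1)$, we conclude that $h(\pi_k)\to h_*$ in probability.

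Let $\Sigma^-$ and $\Sigma^+$ be the averages of $pY_iY_i^T$ over $i\le k$ and over $i>k$. By exchangeability,
\[
\EE\|\Sigma^+-\Sigma^-\|^2\le p^2\Big(\frac1k+\frac1{n-k}\Big)\to0.
\]
The matrix $M$ associated with $\nu_k$ is $\EE(\Sigma^+\mid Y_1,\ldots,Y_k)$, so $\EE\|\Sigma^+-M\|^2\le\EE\|\Sigma^+-\Sigma^-\|^2$. Also $\Sigma_n$ is a convex combination of $\Sigma^+$ and $\Sigma^-$. Hence $\EE\|\Sigma_n-M\|^2\to0$. By the Hoffman--Wielandt inequality, it is enough to study the eigenvalues of $M$.

Next, let $\widehat\nu$ be the empirical measure of $Y_{k+1},\ldots,Y_n$. For any measure $\nu$ and any integer $j\ge1$,
\begin{equation}\label{psd}
\iint(x^Ty)^j\,d\nu\,d\nu=\Big\|\int x^{\otimes j}d\nu\Big\|^2.
\end{equation}
In particular, the fifth moment under $\widehat\nu\otimes\widehat\nu$ is nonnegative. Distinct points have inner product at most $t$, and $n\ge p^{5/2}$. Therefore
\[
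\iint|x^Ty|^5\,d\widehat\nu\,d\widehat\nu\le2\Big(t^5+\frac1{n-k}\Big)=O(t^5).
\]
So the fourth moment is $O(t^4)$ and the sixth is $O(t^5)$. The right side of \eqref{psd} is convex in $\nu$, and $\nu_k=\EE(\widehat\nu\mid Y_1,\ldots,Y_k)$. Thus for $\nu=\nu_k$,
\begin{equation}\label{good2}
\EE Z_0^4\le\ell^{O(1)},\qquad\EE Z_0^6\le\ell^{O(1)}\sqrt p.
\end{equation}

It now suffices to consider a deterministic sequence of admissible measures that satisfies \eqref{good1}, \eqref{good2} and $h\to h_*$. We must show that the eigenvalue distribution of $M$ converges to the point mass at $\min\{1,\gamma\}$. If $\gamma\ge1$, this follows from \eqref{logdet}. So assume $\gamma<1$.

Apply Lemma~\ref{coupling} with $\mathcal F=\RR^p$. Then $D=\EE xg^T$ satisfies
\begin{equation}\label{trD}
\tr D\ge p(\sqrt\gamma-o(1)).
\end{equation}
By the polar decomposition, we can apply an orthogonal map to $g$ so that $D$ becomes symmetric and positive semidefinite. This does not decrease $\tr D$.

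\smallskip
\noindent\emph{Step 2: a test inequality.} Since $n\le p^C$, there is a constant $\theta_0\in(0,1]$ with $4\theta_0^2\kappa_n^2\le\frac14\ln p$. Fix $\theta\in[0,\theta_0]$ and $v\ge1$. Let $\Omega\subset\Omega_1$ be events determined by $\omega$, such that $\|x\|\le2\sqrt p$ and $\|g+\theta x\|\le v\sqrt p$ on $\Omega$. We claim that
\begin{equation}\label{test}
\frac1p\big\langle\EE[x(g+\theta x)^T\one_\Omega],\ \EE[xg^T\one_{\Omega_1}]\big\rangle\le v\gamma\,\PP(\Omega_1)^2+o(1).
\end{equation}

Fix $\eta\in(0,1)$, and take $u=(1-\eta)\kappa_n$ and $z=u(g+\theta x)\one_\Omega/(v\sqrt p)$. Then $\|z\|\le u$. Outside a negligible event,
\[
|z^Tz'|\le\frac{\ell^{O(1)}}{\sqrt p}+\frac{4\theta^2\kappa_n^2|Z_0|}{\sqrt p}.
\]
Call the last term $y$. Since $|Z_0|\le\sqrt p$, we have $y\le\frac14\ln p$, and so $e^y\le e+p^{1/4}y^2$. Using $\Psi(\zeta)\le\zeta^2e^{|\zeta|}$, we obtain
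\[
\Psi(z^Tz')\le\ell^{O(1)}p^{-1}(1+Z_0^2)(1+p^{-3/4}Z_0^2).
\]
By \eqref{good2} and \eqref{ZZ},
\[
\EE\big[(1+Z^2)\Psi(z^Tz')\big]\le\ell^{O(1)}/p,\qquad\|\EE z\|^2=\EE z^Tz'=o(1).
\]
Apply Lemma~\ref{shift}(i) with $F=G$ equal to $\one_{\Omega_1}$, to $xx^T$, and to $x\one_{\Omega_1}$ in turn. In the first case we use $\|\EE g\one_{\Omega_1}\|\le1$. The three results are
\begin{gather*}
\PP_z(\Omega_1\cap\Omega_1')=\PP(\Omega_1)^2+o(1),\qquad\EE_zZ^2\le\ell^{O(1)},\\
\EE_z\big[Z\one_{\Omega_1\cap\Omega_1'}\big]\ge\frac u{vp}\big\langle\EE[x(g+\theta x)^T\one_\Omega],\ \EE[xg^T\one_{\Omega_1}]\big\rangle-o(1).
\end{gather*}

By \eqref{good1} and Lemma~\ref{shift}(ii), $\PP_z(Z_0>\sqrt p\,t)\le1/\Lambda$ for large $n$. With \eqref{ZZ} and the Cauchy--Schwarz inequality, this yields
\[
\EE_z\big[Z\one_{\Omega_1\cap\Omega_1'}\big]\le\gamma\kappa_n\{\PP(\Omega_1)^2+o(1)\}.
\]
Compare the two bounds, divide by $\kappa_n$, and let $\eta\to0$. This proves \eqref{test}.

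\smallskip
\noindent\emph{Step 3: the spectrum.} Put $\xi=x^Tg/p$. Fix $\varepsilon>0$ and $1<v<(\sqrt\gamma+\varepsilon)^2/\gamma$. Use \eqref{test} with $\theta=0$ and
\[
\Omega=\Omega_1=\{\xi\ge\sqrt\gamma+\varepsilon,\ \|x\|\le2\sqrt p,\ \|g\|\le v\sqrt p\}.
\]
Since $\|A\|^2\ge(\tr A)^2/p$, the left side of \eqref{test} is at least $(\sqrt\gamma+\varepsilon)^2\PP(\Omega)^2$. Hence $\PP(\Omega)\to0$, and so $\PP(\xi\ge\sqrt\gamma+\varepsilon)\to0$. The variable $\xi$ is bounded in $L^2$. Together with \eqref{trD}, this shows that $\xi\to\sqrt\gamma$ in probability.

Now fix $\theta\in[0,\theta_0]$ and $v>v_\theta:=(1+2\theta\sqrt\gamma+\theta^2)^{1/2}$. Let $\Omega_1$ be the whole space, and let $\Omega=\{\|x\|\le2\sqrt p,\ \|g+\theta x\|\le v\sqrt p\}$. Then $\PP(\Omega)\to1$. Bessel's inequality gives $\|D\|^2\le p$ and
\[
\|\EE xg^T\one_{\Omega^c}\|^2\le\EE\|x\|^2\one_{\Omega^c}=o(p).
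\]
With $M_\Omega=\EE xx^T\one_\Omega$, inequality \eqref{test} becomes
\begin{equation}\label{test2}
\|D\|^2+\theta\langle M_\Omega,D\rangle\le p(v\gamma+o(1)).
\end{equation}
Take $\theta=0$ and let $v\downarrow1$. Combined with \eqref{trD}, this gives $\|D-\sqrt\gamma\,I_p\|^2=o(p)$.

Fix $K\ge2$, and let $M_\Omega\wedge K$ be the matrix obtained from $M_\Omega$ by truncating its eigenvalues at $K$. The matrices $D$ and $M-M_\Omega$ are positive semidefinite, and the latter has trace $o(p)$. Hence
\[
\langle M_\Omega,D\rangle\ge\langle M_\Omega\wedge K,D\rangle\ge\sqrt\gamma\,\tr(M_\Omega\wedge K)-o(p)\ge\sqrt\gamma\sum_i\min\{\lambda_i,K\}-o(p).
\]
Let $\beta=\limsup p^{-1}\sum_i\min\{\lambda_i,K\}$. Letting $v\downarrow v_\theta$ in \eqref{test2}, we get
\[
\gamma+\theta\sqrt\gamma\,\beta\le\gamma v_\theta=\gamma+\theta\gamma^{3/2}+O(\theta^2).
\]
Letting $\theta\downarrow0$ shows that $\beta\le\gamma$.

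On the other hand, \eqref{logdet} gives
\[
\sum_i\ln\min\{\lambda_i,K\}\ge\sum_i\Big(\ln\lambda_i-\frac{\lambda_i}K\Big)\ge p\Big(\ln\gamma-\frac1K-o(1)\Big).
\]
So the numbers $y_i=\min\{\lambda_i,K\}/\gamma$ satisfy
\[
\frac1p\sum_i(y_i-1-\ln y_i)\le\frac1K+o(1).
\]
The function $y-1-\ln y$ is nonnegative and is bounded away from zero outside any neighborhood of $1$. As $K$ is arbitrary, all but $o(p)$ of the $\lambda_i$ lie in any given neighborhood of $\gamma$. This proves the convergence. The last statement of the theorem follows from it, because $\tr\Sigma_n=p$.
\end{proof}

\end{document}
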